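# Comparing High-dimensional Designs for Focused Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Focused model selection rests on a Gaussian experiment with an invertible information matrix, which a regression with more parameters than observations does not provide. We show when the risks of that experiment can be attained nevertheless. Consider a Gaussian linear model with known variance whose parameter lies in one of $M$ subspaces. Suppose that an information matrix $J$ dominates another one, $J'$, on the span of any $N\ge3$ of these subspaces. Then, for every real focus, linear or not, and every convex loss that vanishes only at the focus, each estimator under $J'$ has a counterpart under $J$ whose risk is at most $\exp(x+4\sqrt x)$ times as large throughout the $M$ subspaces, where $x=\log M/(N-2)$. No condition on dimensions or eigenvalues is needed. Both terms of the exponent are necessary for tests, and the constant of the first is sharp for squared error too. For $s$-sparse vectors of length $q$, the factor tends to one if domination holds on submodels with many more than $s^2\log(eq/s)$ variables. This order cannot be lowered when $q\ge s^{2+c}$ and $q\to\infty$. For normalized designs with sparse eigenvalues bounded below, the minimax risks of linear focuses already decide the comparison for all focuses, up to logarithmic factors in the sample size. The results give existence of the estimators, not a fast algorithm.

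Keywords: Comparison of experiments; Focused information criterion; High-dimensional data; Model averaging; Sparsity.

Running headline: Comparing designs for focused estimation

## 1 Introduction

We determine how large the submodels are whose information matrices govern focused estimation in a high-dimensional linear model. When the parameter is unrestricted, one design is at least as good as another for all purposes exactly when its information matrix is larger in the Loewner order (Ehrenfeld, 1956; Hansen and Torgersen, 1974). With more parameters than observations this criterion says little, since a singular matrix never dominates an invertible one. We prove a replacement for parameters that lie in one of $M$ models. It suffices to check the Loewner order on the models obtained by merging about $\log M$ of them.

As an example, take a regression with $q\gg n$ covariates, of which at most $s$ are active. Suppose that the information matrix of every submodel with $m$ covariates is at least the identity, where $m\gg s^2\log(eq/s)$. Choose any focus and any estimator of it in the orthogonal experiment $D\sim\mathcal N_q(\delta,I_q)$. The regression then admits an estimator whose mean squared error is at most $1+o(1)$ times as large, simultaneously at all $s$-sparse $\delta$. The focus need not be continuous and the coefficients need not be bounded.

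The question comes from the focused information criterion (FIC) of Claeskens and Hjort (2003); see Claeskens and Hjort (2026) for a review. In fixed dimension, selection and averaging schemes are studied through a Gaussian limit experiment with invertible covariance matrix (Hjort and Claeskens, 2003a). Hjort and Claeskens (2003b) point out that growing dimensions need further theory. Gueuning and Claeskens (2017) let the dimension exceed the sample size. They observe that the FIC score needs only the inverse information of a submodel, and in their discussion of model averaging they let a desparsified estimator play the role of $D$. Their limit results concern given submodels. They leave open whether information on submodels is enough to recover the risks of the classical theory, and how large those submodels must be.

Much is known for particular focuses. Desparsified estimators handle single coefficients (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2018). Optimal rates for linear focuses in sparse models are studied by Collier et al. (2017), Cai and Guo (2017) and Xie and Huang (2025, 2026), and smooth nonlinear focuses by Chang and Kuchibhotla (2026). Closest to our setting are Cai and Low (2004) and Juditsky and Nemirovski (2020). For a linear focus on a union of $M$ convex sets, they bound the minimax risk through pairs of sets, at the price of a factor of order $\log M$ in squared error. Our theorem compares whole risk functions, covers arbitrary focuses, and describes how this price disappears as more models are merged.

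Two other lines of work compare experiments. Asymptotic equivalence for regression transfers all bounded decision problems, under smoothness conditions (Brown et al., 2002; Jirak et al., 2026). We show that a transfer of all problems is impossible under our hypothesis. Aishwarya and Li (2024) prove that domination of pairwise distances orders the mutual information between a parameter and its Gaussian observation. Our examples show that pairs do not order the risk of a focus.

The proof combines three known tools: a power mean of likelihoods, as in Gallager (1965); Gaussian interpolation (Kahane, 1986); and Maurey's sampling argument (Pisier, 1981). Rudelson and Zhou (2013) and Oliveira (2016) used the last of these to pass from sparse vectors to restricted eigenvalues. The new point is that the Hessian of a suitable nested power mean has the same form as the covariance matrix of a Maurey sample, so that the sampling error cancels.

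Section 2 sets up the problem. Section 3 contains the comparison theorem and the examples that show its sharpness. Section 4 treats sparse models and random designs. Section 5 draws the consequences for the FIC, and Section 6 discusses what remains open. The proofs are in Section 7.

## 2 Model, notation and limitations of the classical comparison

### 2.1 Notation and framework

Let $Y=X\beta+\sigma\epsilon$, with $X$ a fixed $n\times d$ matrix, $\sigma$ known and $\epsilon\sim\mathcal N_n(0,I_n)$. Write $\beta=\beta_0+\delta/\sqrt n$ for a known $\beta_0$. This is only a change of coordinates, as $\delta$ will not be bounded. The statistic $Z=X^\top(Y-X\beta_0)/(\sqrt n\sigma^2)$ is sufficient, and

$$Z\sim\mathcal N_d(J\delta,J),\qquad J=X^\top X/(n\sigma^2). \tag{1}$$

For any positive semidefinite $J$ we call (1) the experiment $\mathcal E(J)$. Its likelihood ratio with respect to $\delta=0$ is $\exp(\delta^\top Z-\delta^\top J\delta/2)$. Multiplying $J$ by $K$ corresponds to multiplying the sample size by $K$. For a positive definite $Q$, the experiment $\mathcal E(Q^{-1})$ amounts to observing $D\sim\mathcal N_d(\delta,Q)$.

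A *model* is a linear subspace of $\mathbb R^d$. Unless stated otherwise, the parameter lies in

$$T=V_1\cup\dots\cup V_M$$

for given models $V_1,\dots,V_M$ with $M\ge2$. Their dimensions are arbitrary. The list describes where the truth may be and does not restrict the estimators.

A *focus* is any function $\mu:T\to\mathbb R$. A *focused loss* is a finite function $\ell(a,\delta)\ge0$ that is convex in $a\in\mathbb R$ and vanishes exactly at $a=\mu(\delta)$. Squared, absolute and quantile losses are examples. A *$k$-action loss* is any function $\ell:\{1,\dots,k\}\times T\to[0,\infty)$; for these we allow randomized rules.

We write $\|v\|_J^2=v^\top Jv$, $\succeq$ for the Loewner order and $\Phi$ for the standard normal distribution function. When a loss and a prior are given, $B(J)$ is the Bayes risk in $\mathcal E(J)$.

### 2.2 Comparing two designs

We say that $\mathcal E(J_1)$ *matches* $\mathcal E(J_0)$ *within the factor* $\Gamma$ if the following holds. For every focused loss or two-action loss, and every rule $\hat a_0$ in $\mathcal E(J_0)$, there is a rule $\hat a_1$ in $\mathcal E(J_1)$ with

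$$\mathrm E_\delta\,\ell(\hat a_1,\delta)\le\Gamma\;\mathrm E_\delta\,\ell(\hat a_0,\delta)\qquad\text{for all }\delta\in T. \tag{2}$$

Because (2) is pointwise, it carries over minimax bounds, Bayes risks and oracle inequalities. Applied coordinate by coordinate, it extends with the same factor to countable sums of such losses in which each term has its own action. This includes squared error for a focus with values in a separable Hilbert space, as in the weighted FIC, and the Hamming loss for variable selection.

If $J_1\succeq J_0$, then (2) holds with $\Gamma=1$, because $\mathcal E(J_0)$ can be simulated from $\mathcal E(J_1)$. When $J_1-J_0$ is indefinite this argument is not available. One might hope that domination on all sums $V_i+V_j$ is enough, since these contain all differences of parameter values. Theorem 2 shows that it is not.

## 3 Comparison for a general list of models

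### 3.1 The comparison theorem

For positive semidefinite $J,J'$ and an integer $N\ge2$, consider the following condition.

(C$_N$) We have $v^\top Jv\ge v^\top J'v$ for all $v\in V_{j_1}+\dots+V_{j_N}$ and all $j_1,\dots,j_N$.

For $k\ge2$, $h>1$ and $\Lambda>0$, define

$$\Gamma_k(h,\Lambda)=\exp\left\{\frac{\Lambda+\log k+2\sqrt{h\Lambda\log k}}{h-1}\right\}.$$

Let $\mathcal H_k(h)$ be the set of matrices

$$H=\mathrm{Cov}\{\mathrm E(U\mid A)\}+h^{-1}\,\mathrm E\{\mathrm{Cov}(U\mid A)\}, \tag{3}$$

where the random vector $U$ takes finitely many values in $T$ and the random label $A$ takes at most $k$ values. The first lemma reduces a comparison of risks to a linear inequality on these matrices. The second verifies that inequality.

**Lemma 1.** *Let $T$ be a union of $M$ convex sets, let $J_0,J_1$ be positive semidefinite and let $\varepsilon\ge0$. Suppose that $\mathrm{tr}\{(J_1-J_0)H\}\ge-\varepsilon$ for all $H\in\mathcal H_k(h)$. Then, for every $k$-action loss, every finitely supported prior on $T$ and every positive $\Lambda\ge\log M+h\varepsilon/2$,*

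$$B(J_1)\le\Gamma_k(h,\Lambda)\,B(J_0).$$

**Lemma 2.** *Under (C$_N$), for every $K\ge1$ we have $\mathrm{tr}\{(KJ-J')H\}\ge0$ for all $H\in\mathcal H_2(K(N-1))$ and all $H\in\mathcal H_k(K\lfloor N/2\rfloor)$.*

**Theorem 1.** *Assume (C$_N$), let $K\ge1$, and suppose that $h=K(N-1)>1$. Then $\mathcal E(KJ)$ matches $\mathcal E(J')$ within the factor $\Gamma_2(h,\log M)$. If $K\lfloor N/2\rfloor>1$, then (2) also holds for every $k$-action loss, with the factor $\Gamma_k(K\lfloor N/2\rfloor,\log M)$.*

For $K=1$ and $N\ge3$ the first factor is at most $\exp(x+4\sqrt x)$, with $x=\log M/(N-2)$. It tends to one when $N\gg\log M$. For smaller $N$, a sample that is $1+\log M/N$ times as large gives a factor bounded by an absolute constant.

The simplest case is that of a linear focus $\omega^\top\delta$. Let $v_N$ be the largest variance of its least squares estimator in a sum of $N$ models, assumed finite and positive. Then (C$_N$) holds for $J'=\omega\omega^\top/v_N$. Since $T$ is a cone, the minimax mean squared error in $\mathcal E(KJ)$ is proportional to $1/K$. Hence in $\mathcal E(J)$ it is at most a constant times $(1+\log M/N)v_N$. For $N=2$ this is a bound of the type given by Cai and Low (2004).

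### 3.2 Sharpness

**Theorem 2.** *Let $V_1,\dots,V_M$ be the coordinate axes of $\mathbb R^M$, and let $\mathbf 1$ be the vector of ones.*

*(i) The matrices $J=I_M$ and $J'=\mathbf 1\mathbf 1^\top/N$ satisfy (C$_N$). Let $M\to\infty$ with $\log M/(KN)\to x\in(0,\infty)$, and suppose that $\mathcal E(KJ)$ matches $\mathcal E(J')$ within the factor $\Gamma_M$. Then*

$$\liminf\Gamma_M\ge\frac1{2\Phi(-\sqrt{2x})}\ge\exp\{\max(x,2\sqrt{x/\pi})\}.$$

*If (2) is required only for squared error and the focus $\mathbf 1^\top\delta$, then still $\liminf\Gamma_M\ge\max(1+2x,e^x/2)$.*

*(ii) Let $G>0$, $J=2I_M$ and $N=\lfloor M^{1/3}\rfloor$. For all large $M$ there are a matrix $J'$ satisfying (C$_N$), a zero-one loss with finitely many actions and a prior such that $B(J)\ge G\,B(J')>0$.*

When $N\to\infty$ in part (i), the factor of Theorem 1 converges to $\exp(x+2\sqrt{x\log2})$. Its logarithm therefore has the right order for every $x$, and the right leading constant as $x\to\infty$. Table 1 compares the two bounds.

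| $x$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| Lower bound (Theorem 2) | 1.037 | 1.127 | 1.527 | 6.36 |
| Upper bound (Theorem 1) | 1.055 | 1.193 | 1.871 | 14.37 |

Table 1: Limits of the bounds on the worst-case factor when $M,N\to\infty$ and $\log M/(KN)\to x$.

In part (ii) the factor for focused losses tends to one, while the factor for unrestricted losses is unbounded. Theorem 1 therefore cannot be proved by approximately simulating one experiment from the other.

## 4 Comparison for sparse linear models

### 4.1 The size of the submodels

Let $\delta$ have $p$ protected and $q$ unprotected coordinates. For a set $S$ of unprotected coordinates, $J_S$ is the principal submatrix of $J$ on $S$ together with the protected coordinates. For $1\le s\le q$, let $T(s,\rho)$ contain the vectors whose unprotected part lies within $\ell_1$ distance $\rho$ of an $s$-sparse vector. The value $\rho=0$ gives exact sparsity, and $\rho>0$ allows many further small coefficients.

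**Corollary 1.** *(i) Let $m\ge6s$ and suppose that $J_S\succeq J'_S$ whenever $|S|\le m$. If $\rho>0$, suppose also that $J_{jj}\le1$ for the unprotected coordinates. Then on $T(s,\rho)$ the experiment $\mathcal E(J)$ matches $\mathcal E(J')$ within the factor*

$$\exp(14y+7\sqrt y),\qquad y=\frac{s^2\log(eq/s)+\rho^2}{m}.$$

*(ii) Let $p=0$ and $q/s^2\to\infty$. The matrices $J=I_q$ and $J'=\mathbf 1\mathbf 1^\top/m$ satisfy $J_S\succeq J'_S$ for $|S|\le m$. Any factor within which $\mathcal E(J)$ matches $\mathcal E(J')$ on $T(s,0)$ is at least*

$$\{1-o(1)\}\left\{1+\frac{s^2\log(q/s^2)}{2m}\right\}.$$

If $q\to\infty$ and $q\ge s^{2+c}$ for a fixed $c>0$, the two logarithms have the same order. Domination on submodels of size $m$ then guarantees a factor $1+o(1)$ if and only if $m/\{s^2\log(eq/s)\}\to\infty$. The example in (ii) is the sum of a sparse vector, whose difficulty is known from Cai and Low (2004) and Collier et al. (2017).

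### 4.2 Linear focuses decide the comparison

The lower bounds so far concern particular matrices. We now give a converse for general ones. In this subsection $p=0$ and $T=T(s,0)$. Let $R(\omega,J)$ be the minimax mean squared error for $\omega^\top\delta$ over $T$ in $\mathcal E(J)$. Let $L$ be the smallest integer with $L!\ge4s^2$, so that $L=O(\log(es))$. We use two conditions.

(A1) We have $J_{jj}\le1$ for all $j$.

(A2) We have $R(\omega,J)\le R(\omega,J')$ for all $\omega\in\mathbb R^q$.

**Lemma 3.** *Under (A1), for all $v\in\mathbb R^q$ and all $\omega$ with $R(\omega,J)<\infty$,*

$$|\omega^\top v|\le R(\omega,J)^{1/2}\left(\|v\|_J+\frac{3L}{2s}\|v\|_1\right).$$

**Theorem 3.** *Assume (A1) and (A2), and let $\phi>0$.*

*(i) Let $0<\varepsilon<1$ and $m\le\{2\varepsilon\phi s/(3L)\}^2$. If $J'_S\succeq\phi^2I$ for all $|S|\le m$, then $J_S\succeq(1-\varepsilon)^2J'_S$ for all $|S|\le m$.*

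*(ii) Suppose that $J_S\succeq\phi^2I$ for all $|S|\le2s$. Then, for every $h>1$, the experiment $\mathcal E(KJ)$ matches $\mathcal E(J')$ within the factor $\Gamma_2(h,s\log(eq/s))$, where*

$$K=2+\frac{9L^2(1+h)}{\phi^2s}.$$

Take $J'=I_q$ in part (i). A normalized design can be as good as an orthogonal one only if its sparse eigenvalues of order $s^2/L^2$ are bounded below. By Corollary 1, order $s^2\log(eq/s)$ is sufficient up to constants. The square of the sparsity is thus the relevant size for every such design, up to logarithms.

In part (ii), the choice $h=\varepsilon^{-2}s\log(eq/s)$ with $\varepsilon\le1/2$ gives the factor $1+O(\varepsilon)$, with $K=O\{\varepsilon^{-2}\phi^{-2}L^2\log(eq/s)\}$. At this cost in sample size, a worst-case comparison for linear focuses implies a pointwise comparison for all focuses.

### 4.3 Random designs

Let $\sigma=1$. Let the rows of $X$ be independent copies of a vector $x$ with $\mathrm E\,xx^\top=\Sigma$, and put $\hat\Sigma=X^\top X/n$. The dimension, the law of $x$ and the list of models may depend on $n$.

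(B1) For a fixed $\kappa$, we have $(\mathrm E|x^\top v|^l)^{1/l}\le\kappa\sqrt l\,\|v\|_\Sigma$ for all $v$ and all $l\ge1$.

(B2) The models $V_1,\dots,V_M$ have dimension at most $d_0$, and $(d_0+\log M)\log M=o(n)$.

**Corollary 2.** *Under (B1) and (B2) there is a sequence $\varepsilon_n\to0$ such that, for a set of designs with probability tending to one, $\mathcal E(\hat\Sigma)$ matches $\mathcal E((1-\varepsilon_n)\Sigma)$ and $\mathcal E((1+\varepsilon_n)\Sigma)$ matches $\mathcal E(\hat\Sigma)$, both within the factor $1+\varepsilon_n$.*

The risks are conditional on the design, and the focus may depend on it. The matrix $\Sigma$ may be ill-conditioned or singular. For $s$-sparse vectors with fixed $p$, condition (B2) holds when $s\log(eq/s)=o(\sqrt n)$, the sparsity condition familiar from desparsification. For polynomially many models it allows dimensions up to $o(n/\log n)$.

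## 5 Practical considerations

The classical analysis of the FIC starts from $D\sim\mathcal N_d(\delta,Q)$ and computes the risk of a selection or averaging rule as a function of $\delta$. When $J$ is singular, no statistic has this distribution for all $\delta\in\mathbb R^d$. Theorem 1 nevertheless gives these computations a meaning. Suppose that $Q$ is positive definite and that (C$_N$) holds for $J'=Q^{-1}$, with $N\gg\log M$. Then each risk function computed from $D$ is attained or improved on $T$ in the actual regression, up to a factor $1+o(1)$. Exchanging the roles of the two matrices transfers lower bounds.

Under the conditions of Corollary 2, both directions hold with the population information matrix, after a negligible change in sample size. For linear focuses, scale invariance removes that change. The minimax mean squared errors in $\mathcal E(\hat\Sigma)$ and $\mathcal E(\Sigma)$ then agree up to a factor $1+o(1)$, uniformly over all linear focuses.

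For a finitely supported prior, the estimator that achieves the bound on the Bayes risk is the Bayes rule, which for squared error is a Bayesian model average. The estimator that achieves the pointwise bound (2) comes from a separation argument. It depends on the focus, the loss, the list of models, both matrices and the rule to be matched. We do not claim that it is obtained by inserting a desparsified estimator into the FIC.

## 6 Extensions and discussion

Since the dimensions of the models do not enter Theorem 1, it applies directly to group sparsity and to basis expansions of sparse additive models. With $s$ active groups out of $q$, the relevant submodels contain of the order of $s^2\log(eq/s)$ groups, whatever the group sizes.

Three questions remain. For squared error and small $x$, the worst-case factor lies between $1+2x$ and $1+O(\sqrt x)$, and we do not know its order. The logarithmic factors in Theorem 3 may not be optimal. Finally, the proofs use Gaussian errors with known variance and give no bound on computing time, and it would be useful to know for which focuses the matching estimator can be computed quickly.

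## 7 Proofs

### 7.1 Proofs for Theorem 1

*Proof of Lemma 1.* Let $\pi$ be the prior and put $\nu_a(\delta)=\pi(\delta)\ell(a,\delta)$. If some $\nu_a$ is identically zero, both Bayes risks vanish, so assume that none is. Let $V_1,\dots,V_M$ be the convex sets, and split the support of $\pi$ into disjoint sets $T_j\subset V_j$.

Put $\Delta=J_1-J_0$ and $J_t=J_0+t\Delta$. Let $Z_t=\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$, with independent $Z_i\sim\mathcal N_d(0,J_i)$. Define

$$y_{aj}(z,t)=\sum_{\delta\in T_j}\nu_a(\delta)\exp\left(\delta^\top z-\tfrac12\delta^\top J_t\delta\right),$$

and omit the pairs $(a,j)$ for which this is identically zero. Then

$$B(J_t)=\mathrm E\min_a\sum_jy_{aj}(Z_t,t).$$

Differentiation gives

$$\nabla_zy_{aj}=y_{aj}\,u_{aj},\qquad\partial_ty_{aj}+\tfrac12\mathrm{tr}(\Delta\nabla_z^2y_{aj})=0, \tag{4}$$

where $u_{aj}=u_{aj}(z,t)$ is a convex combination of points of $T_j$. In particular $u_{aj}\in T$.

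*Step 1: a smooth substitute for the Bayes risk.* Fix $0<b<h-1$ and let $r=1-(1+b)/h\in(0,1)$. For a positive array $y$, set

$$F_a=\Big(\sum_jy_{aj}^r\Big)^{1/r},\qquad\Psi(y)=\Big(\sum_aF_a^{-b}\Big)^{-1/b}.$$

We have $\sum_jy_{aj}\le F_a\le M^{1/r-1}\sum_jy_{aj}$ and $k^{-1/b}\min_aF_a\le\Psi\le\min_aF_a$. Hence $\psi(t)=\mathrm E\,\Psi(y(Z_t,t))$ satisfies

$$k^{-1/b}B(J_t)\le\psi(t)\le M^{(1+b)/(h-1-b)}B(J_t). \tag{5}$$

*Step 2: the Hessian.* Let $(A,I)$ be a random pair with

$$\mathrm P(A=a)=(\Psi/F_a)^b,\qquad\mathrm P(I=j\mid A=a)=(y_{aj}/F_a)^r.$$

For real numbers $\xi_{aj}$, put $\xi=\xi_{AI}$. Differentiate along the line $y_{aj}(1+\tau\xi_{aj})$ at $\tau=0$. The inner means satisfy

$$F_a'/F_a=\mathrm E(\xi\mid A=a),\qquad F_a''/F_a=-(1-r)\,\mathrm{Var}(\xi\mid A=a).$$

The same calculation for the outer mean, whose exponent is $-b$, gives

$$\frac{\Psi''}{\Psi}=\mathrm E\frac{F_A''}{F_A}-(1+b)\,\mathrm{Var}\frac{F_A'}{F_A}=-(1+b)\left[\mathrm{Var}\{\mathrm E(\xi\mid A)\}+\frac1h\mathrm E\{\mathrm{Var}(\xi\mid A)\}\right]. \tag{6}$$

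Now take $\xi_{aj}=e^\top u_{aj}$ for a vector $e$. The bracket in (6) becomes $e^\top He$, where $H=H(z,t)\in\mathcal H_k(h)$ is the matrix (3) for $U=u_{AI}$.

*Step 3: interpolation.* Put $f(z,t)=\Psi(y(z,t))$. The prior has finite support, so $f$ and the derivatives used below grow at most exponentially in $\|z\|$, uniformly in $t$. Thus $\psi$ is continuous on $[0,1]$. For $0<t<1$, Gaussian integration by parts gives

$$\psi'(t)=\mathrm E\left[\partial_tf+\tfrac12\mathrm{tr}(\Delta\nabla_z^2f)\right](Z_t,t).$$

Expand the right side by the chain rule. By (4), the terms with first derivatives of $\Psi$ cancel. Writing $i$ and $i'$ for index pairs, what remains is

$$\psi'(t)=\tfrac12\,\mathrm E\sum_{i,i'}(\partial_i\partial_{i'}\Psi)\,y_iy_{i'}\,u_i^\top\Delta u_{i'}.$$

Diagonalize $\Delta$ and apply (6) to each eigenvector. This yields

$$\psi'(t)=-\frac{1+b}2\,\mathrm E\{\Psi\,\mathrm{tr}(\Delta H)\}\le\frac{(1+b)\varepsilon}2\,\psi(t).$$

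*Step 4: choice of $b$.* Integrate this inequality, and use (5) and $h-1-b\le h$. We obtain

$$B(J_1)\le\exp\left\{\frac{\log k}b+\frac{(1+b)\Lambda}{h-1-b}\right\}B(J_0).$$

The exponent equals $b^{-1}\log k+h\Lambda/(h-1-b)-\Lambda$. Its minimum over $0<b<h-1$ is

$$\frac{(\sqrt{\log k}+\sqrt{h\Lambda})^2}{h-1}-\Lambda=\log\Gamma_k(h,\Lambda).\qquad\square$$

*Proof of Lemma 2.* Discard the labels of probability zero. Let $w_a=\mathrm P(A=a)$, and let $m_a$ and $C_a$ be the mean and covariance matrix of $U$ given $A=a$. Then

$$H=\sum_{a<a'}w_aw_{a'}(m_a-m_{a'})(m_a-m_{a'})^\top+\frac1h\sum_aw_aC_a. \tag{7}$$

Put $\Delta=J-J'$ and $c_a=\mathrm{tr}(\Delta C_a)$. For two independent draws $U_a,U_a'$ from the law of $U$ given $A=a$, condition (C$_N$) gives

$$c_a=\tfrac12\,\mathrm E\,(U_a-U_a')^\top\Delta(U_a-U_a')\ge0.$$

Let $N_a,N_{a'}$ be positive integers with $N_a+N_{a'}\le N$. Average $N_a$ draws given $A=a$ and subtract the average of $N_{a'}$ draws given $A=a'$, all independent. The result $W$ lies in a sum of at most $N$ models. Therefore

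$$0\le\mathrm E\,W^\top\Delta W=(m_a-m_{a'})^\top\Delta(m_a-m_{a'})+\frac{c_a}{N_a}+\frac{c_{a'}}{N_{a'}}.$$

We have both $KJ-J'\succeq\Delta$ and $KJ-J'\succeq K\Delta$. Apply the first inequality to the first sum in (7) and the second to the second sum. This gives

$$\mathrm{tr}\{(KJ-J')H\}\ge\frac Kh\sum_aw_ac_a-\sum_{a<a'}w_aw_{a'}\left(\frac{c_a}{N_a}+\frac{c_{a'}}{N_{a'}}\right).$$

For general $k$, take every $N_a=\lfloor N/2\rfloor$. The last sum is then $\sum_aw_a(1-w_a)c_a/\lfloor N/2\rfloor$, which proves the claim for $h=K\lfloor N/2\rfloor$.

For two labels, take $N_1=\lceil(N-1)w_2\rceil$ and $N_2=\lceil(N-1)w_1\rceil$. Then $N_1+N_2\le N$, and $w_1w_2/N_a\le w_a/(N-1)$ for $a=1,2$. This proves the claim for $h=K(N-1)$. With a single label the last sum is empty. $\square$

It remains to pass from Bayes risks to risk functions. The first step below is a mixture representation of convex losses, of the kind studied by Ehm et al. (2016). The second is a standard separation argument.

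**Lemma 4.** *Let $T$ be any subset of $\mathbb R^d$. Suppose that $B(J_1)\le\Gamma B(J_0)$ for all $k$-action losses and all finitely supported priors on $T$. Then (2) holds for all $k$-action losses. If $k=2$, it also holds for all focused losses.*

*Proof.* Let $\ell$ be a focused loss. Let $g_+(t,\delta)$ and $g_-(t,\delta)$ be the positive and negative parts of its right derivative in the action, evaluated at $t$. Then

$$\ell(a,\delta)=\int_{-\infty}^ag_+(t,\delta)\,dt+\int_a^\infty g_-(t,\delta)\,dt.$$

Let $\nu$ be a positive measure with finite support. The convex function $a\mapsto\int\ell(a,\delta)\,d\nu$ has a minimizer between the smallest and the largest value of $\mu$ on that support. Its right derivative is nonpositive to the left of the minimizer and nonnegative to the right. Hence

$$\min_a\int\ell(a,\delta)\,d\nu=\int_{\mathbb R}\min\left\{\int g_+(t,\delta)\,d\nu,\int g_-(t,\delta)\,d\nu\right\}dt.$$

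Take for $\nu$ the prior times the likelihood ratio, and take expectations under $\delta=0$. By Tonelli's theorem, the Bayes risk for $\ell$ is the integral over $t$ of the Bayes risks for the two-action losses $(g_+(t,\cdot),g_-(t,\cdot))$. So, when $k=2$, the Bayes inequality holds for $\ell$ too.

Now let $\ell$ be a loss of either type. For a focused loss, add the actions $\pm\infty$ with infinite loss. The action space is then compact and metrizable, and the loss is lower semicontinuous. For such a problem in a dominated experiment, the randomized rules form a convex set that is compact in a topology making each $\mathrm E_\delta\ell$ lower semicontinuous (Le Cam, 1955; Brown, 1986, appendix to Chapter 4).

Let $R_0$ be the risk function of $\hat a_0$, and let $T_0$ be a finite set on which $R_0$ is finite. Consider the vectors in $\mathbb R^{T_0}$ that bound from above the risk of some rule in $\mathcal E(J_1)$. They form a nonempty closed convex set, which is stable under increasing a coordinate. Suppose that $\Gamma R_0$ lies outside this set. Strict separation then gives a prior $\pi$ on $T_0$ with

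$$\Gamma\int R_0\,d\pi<B(J_1).$$

Here we use that a Bayes rule can be chosen with bounded actions, so that its risk is finite on all of $T_0$. The display contradicts $B(J_1)\le\Gamma B(J_0)$.

Thus some rule satisfies (2) on $T_0$. By the finite intersection property, one rule satisfies it wherever $R_0$ is finite, and elsewhere there is nothing to prove. For a focused loss, finite risk at one point implies that the randomized action has a finite conditional mean almost surely, because $\ell$ grows at least linearly and all laws in the experiment are equivalent. Replacing the action by this mean does not increase the risk, by Jensen's inequality. $\square$

*Proof of Theorem 1.* By Lemma 2 we may apply Lemma 1 with $J_1=KJ$, $J_0=J'$ and $\varepsilon=0$. Lemma 4 then gives both statements. $\square$

### 7.2 Proof of Theorem 2

(i) Condition (C$_N$) is the Cauchy–Schwarz inequality for $N$-sparse vectors. Fix $0<\eta<1$ and define $t>0$ by $Kt^2=2(1-\eta)\log M$. Let the prior be uniform on the points $\pm te_j$.

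In $\mathcal E(KI_M)$, the mixtures over $j$ for the two signs have likelihood ratios

$$W_\pm=\frac1M\sum_{j=1}^M\exp(\pm\sqrt K\,tG_j-Kt^2/2),$$

where the $G_j$ are independent standard normal variables under $\delta=0$. For independent centred variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathrm E|\sum_j\zeta_j|^r\le2\sum_j\mathrm E|\zeta_j|^r$. Choose $1<r<\min\{2,1/(1-\eta)\}$. Then

$$\mathrm E|W_\pm-1|^r\le4M^{(r-1)\{r(1-\eta)-1\}}\to0.$$

The Bayes error for the sign of $\mathbf 1^\top\delta$ is $\mathrm E\min(W_+,W_-)/2$, which tends to $1/2$.

The experiment $\mathcal E(J')$ amounts to observing $\mathbf 1^\top\delta$ with normal noise of variance $N$. Its Bayes error is $\Phi(-t/\sqrt N)$, and $t^2/N\to2(1-\eta)x$. Letting $\eta\to0$ gives the first lower bound. The second follows by integration, because the normal hazard rate at $u\ge0$ is at least $\max(u,\sqrt{2/\pi})$.

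For squared error, the Bayes risk in $\mathcal E(KI_M)$ is

$$2t^2\,\mathrm E\frac{W_+W_-}{W_++W_-}\ge t^2\,\mathrm E\min(W_+,W_-)=t^2\{1-o(1)\}. \tag{8}$$

In $\mathcal E(J')$, the best linear rule has Bayes risk $t^2/(1+t^2/N)$. The rule that returns $t$ times the observed sign has risk $4t^2\Phi(-t/\sqrt N)\le2t^2e^{-t^2/(2N)}$. Comparing both with (8) and letting $\eta\to0$ proves the last claim.

(ii) Let $r=\lceil5N^2\log M\rceil$. Hoeffding's inequality and a union bound, applied to random sign vectors, give unit vectors $x_1,\dots,x_M\in\mathbb R^r$ with $|x_i^\top x_j|\le1/N$ for $i\ne j$. Let $J'$ be their Gram matrix. By Gershgorin's theorem its principal submatrices of size $N$ are at most $2I$, so (C$_N$) holds.

Fix $t>0$ and take the uniform prior on the points $\pm te_j$. The actions are the vectors $a=(\mathrm{sign}\,x_j^\top u)_{j\le M}$, for $u\in\mathbb R^r$ orthogonal to none of the $x_j$. They correspond to the cells of an arrangement of $M$ hyperplanes, so there are at most $(M+1)^r$ of them. At $\delta=\pm te_j$, the loss is zero if $a_j$ is the sign of $\delta_j$, and one otherwise.

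The experiment $\mathcal E(J')$ is equivalent to observing $u\sim\mathcal N_r(\sum_j\delta_jx_j,I_r)$. Using the action of the observed $u$ shows that $B(J')\le\Phi(-t)$. Also $B(J')>0$, because all likelihood ratios are positive.

In $\mathcal E(2I_M)$,

$$B(J)=\frac12\,\mathrm E\min_a\frac1M\sum_j\exp(-\sqrt2\,ta_jG_j-t^2).$$

For fixed $a$, the summands are independent and nonnegative, with mean one and second moment $e^{2t^2}$. Chernoff's bound and $e^{-z}\le1-z+z^2/2$ for $z\ge0$ show that their average is below $1/2$ with probability at most $\exp(-Me^{-2t^2}/8)$. Since $r\log(M+1)=o(M)$, a union bound gives $\liminf B(J)\ge1/4$. It remains to choose $t$ with $G\,\Phi(-t)<1/4$. $\square$

### 7.3 Proofs for Section 4

*Proof of Corollary 1.* (i) The set $T(s,\rho)$ is a union of $\binom qs\le(eq/s)^s$ convex sets. Put $N=\lfloor m/(2s)\rfloor\ge3$ and $h=N-1$. Then $h\ge2$ and $h\ge m/(4s)$. Condition (C$_N$) holds for the list of models with at most $2s$ unprotected coordinates.

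Let $H\in\mathcal H_2(h)$ come from a pair $(U,A)$ with $U\in T(s,\rho)$. Write $U=U'+U''$, where $U'\in T(s,0)$, the vector $U''$ is supported on unprotected coordinates, and $\|U''\|_1\le\rho$.

If $\rho>0$, let $\zeta$ equal $\rho\,\mathrm{sign}(U''_j)e_j$ with probability $|U_j''|/\rho$ given $(U,A)$, and zero with the remaining probability. Let $\tilde U$ be $U'$ plus the average of $s$ conditionally independent copies of $\zeta$. If $\rho=0$, let $\tilde U=U$. In both cases $\tilde U$ has at most $2s$ nonzero unprotected coordinates, and $\mathrm E(\tilde U\mid U,A)=U$.

The matrix (3) for $(\tilde U,A)$ is therefore $H+C/h$, where $C=\mathrm E\,\mathrm{Cov}(\tilde U\mid U,A)$. Moreover $\mathrm{tr}(JC)\le\rho^2/s$. By Lemma 2,

$$\mathrm{tr}\{(J-J')H\}\ge-\frac1h\mathrm{tr}\{(J-J')C\}\ge-\frac{\rho^2}{sh}.$$

Lemmas 1 and 4 apply with $\Lambda=s\log(eq/s)+\rho^2/s\ge1$. Since $\Lambda/h\le4y$ and $h-1\ge h/2$,

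$$\log\Gamma_2(h,\Lambda)\le8(1+\log2)y+8\sqrt{y\log2}\le14y+7\sqrt y.$$

(ii) Take $s$ disjoint blocks of $\lfloor q/s\rfloor\ge q/(2s)$ coordinates. Choose one coordinate uniformly in each block. Give all chosen coordinates the value $t$, or all the value $-t$, with equal probabilities, where $t^2=\frac12\log(q/s^2)$.

In $\mathcal E(I_q)$, the likelihood ratios $W_\pm$ of the two mixtures have mean one and satisfy

$$\mathrm E\,W_\pm^2=\left(1+\frac{e^{t^2}-1}{\lfloor q/s\rfloor}\right)^s\le\exp\{2(s^2/q)^{1/2}\}\to1.$$

As in (8), the Bayes mean squared error for $\mathbf 1^\top\delta=\pm st$ is at least $s^2t^2\{1-o(1)\}$. In $\mathcal E(J')$, the best linear rule has Bayes risk $s^2t^2/(1+s^2t^2/m)$. The ratio of these risks is the stated bound. $\square$

*Proof of Lemma 3.* We use priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011).

Bernstein's inequality states that $|P'(0)|\le L\sup_{[-1,1]}|P|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, $P\mapsto P'(0)$ is represented on these polynomials by a signed measure on $[-1,1]$ of total variation at most $L$. This measure has total mass zero. Normalizing its positive and negative parts gives probability measures $\lambda_1,\lambda_0$ on $[-1,1]$ whose moments of orders $2,\dots,L$ agree and whose means differ by some $\theta\ge2/L$.

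Let $v\ne0$. Let $G_i$ be the law of $\zeta=b\,\mathrm{sign}(v_j)e_j$, where $b\sim\lambda_i$ and, independently, $j$ has probabilities $|v_j|/\|v\|_1$. The means of $G_1$ and $G_0$ differ by $\theta v/\|v\|_1$.

Fix an $(s-1)$-sparse $\delta'$, and let $W_\zeta$ be the likelihood ratio of $\delta'+\zeta$ with respect to $\delta'$. Then $\mathrm E_{\delta'}W_\zeta W_{\zeta'}=\exp(\zeta^\top J\zeta')$. The variable $W=\int W_\zeta\,d(G_1-G_0)$ has mean zero under $\delta'$. Expand the exponential, and use the matching moments and $|J_{jj'}|\le1$. This gives

$$\mathrm E_{\delta'}W^2\le\frac{\theta^2\|v\|_J^2}{\|v\|_1^2}+4\sum_{l>L}\frac1{l!}\le\frac{\theta^2\|v\|_J^2}{\|v\|_1^2}+\frac1{s^2}.$$

Let $\hat\mu$ have mean squared error at most $R$ for $\omega^\top\delta$ on $T$, and put $g(\delta)=\mathrm E_\delta\hat\mu$. By the Cauchy–Schwarz inequality,

$$\left|\int g(\delta'+\zeta)\,d(G_1-G_0)\right|=\left|\mathrm E_{\delta'}\{(\hat\mu-\omega^\top\delta')W\}\right|\le\sqrt R\left(\frac{\theta\|v\|_J}{\|v\|_1}+\frac1s\right).$$

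Let $\delta_i$ be a sum of $s$ independent draws from $G_i$, so that $\delta_i\in T$. Replacing the draws one at a time gives

$$|\mathrm E\,g(\delta_1)-\mathrm E\,g(\delta_0)|\le\sqrt R\,(s\theta\|v\|_J/\|v\|_1+1).$$

Since $|g(\delta)-\omega^\top\delta|\le\sqrt R$ on $T$, it follows that

$$\frac{s\theta|\omega^\top v|}{\|v\|_1}\le\sqrt R\left(\frac{s\theta\|v\|_J}{\|v\|_1}+3\right).$$

Use $\theta\ge2/L$ and let $R$ decrease to $R(\omega,J)$. $\square$

*Proof of Theorem 3.* Fix $v$ and let $\omega=J'v$. In $\mathcal E(J')$, the statistic $v^\top Z$ is unbiased for $\omega^\top\delta$ and has variance $\|v\|_{J'}^2$. By (A2), $R(\omega,J)\le\|v\|_{J'}^2$. Since $\omega^\top v=\|v\|_{J'}^2$, Lemma 3 gives

$$\|v\|_{J'}\le\|v\|_J+\frac{3L}{2s}\|v\|_1\qquad\text{for all }v\in\mathbb R^q. \tag{9}$$

(i) For $m$-sparse $v$ we have $\|v\|_1\le\sqrt m\,\|v\|_{J'}/\phi$. The last term of (9) is then at most $\varepsilon\|v\|_{J'}$, which proves the claim.

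(ii) Put $\eta=9L^2/(\phi^2s)$. For a $2s$-sparse random vector $W$ we have

$$\|\mathrm EW\|_1^2\le\mathrm E\|W\|_1^2\le2s\phi^{-2}\,\mathrm E\|W\|_J^2.$$

Squaring (9) therefore gives

$$\|\mathrm EW\|_{J'}^2\le2\|\mathrm EW\|_J^2+\eta\,\mathrm E\|W\|_J^2. \tag{10}$$

Write $H\in\mathcal H_2(h)$ as in (7). Apply (10) to each realization of a difference of two independent draws with the same label. This shows that $\mathrm{tr}(J'C_a)\le(2+\eta)\,\mathrm{tr}(JC_a)$. Next apply (10) to the difference of independent draws with labels 1 and 2, to get

$$\|m_1-m_2\|_{J'}^2\le(2+\eta)\|m_1-m_2\|_J^2+\eta\,\mathrm{tr}\{J(C_1+C_2)\}.$$

Finally, $w_1w_2\,\mathrm{tr}\{J(C_1+C_2)\}\le\sum_aw_a\mathrm{tr}(JC_a)\le h\,\mathrm{tr}(JH)$. Together these inequalities give

$$\mathrm{tr}(J'H)\le(2+\eta+\eta h)\,\mathrm{tr}(JH)=\mathrm{tr}(KJH).$$

Lemmas 1 and 4 complete the proof. $\square$

*Proof of Corollary 2.* Put $\zeta_n=(d_0+\log M)\log M/n$ and $N=\lceil\zeta_n^{-1/2}\log M\rceil+2$. Then $\log M/N\to0$ and $N(d_0+\log M)/n\to0$.

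We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $n$ independent isotropic vectors in $\mathbb R^r$ that satisfy (B1), the empirical second moment matrix is within $\max(\eta,\eta^2)$ of $I_r$ in operator norm, with probability at least $1-2e^{-u}$. Here $\eta=C_\kappa\{(r+u)/n\}^{1/2}$.

There are at most $M^N$ sums of $N$ models, each of dimension at most $Nd_0$. On each of them, factor out the null vectors of $\Sigma$, for which $x^\top v=0$ almost surely, and take a $\Sigma$-orthonormal basis. Apply the bound with $u=2N\log M$. For some $\eta_n\to0$, with probability at least $1-2M^{-N}$,

$$(1-\eta_n)\|v\|_\Sigma^2\le\|v\|_{\hat\Sigma}^2\le(1+\eta_n)\|v\|_\Sigma^2$$

on all these sums. Take $\varepsilon_n=\max\{\eta_n,\Gamma_2(N-1,\log M)-1\}$. Theorem 1 with $K=1$, applied to the pairs $(\hat\Sigma,(1-\varepsilon_n)\Sigma)$ and $((1+\varepsilon_n)\Sigma,\hat\Sigma)$, gives the result. $\square$
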